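# The Optimal Regret of Contextual Bandits When Interests Change and Candidate Pools React

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender must follow users whose interests change at unknown times, and the candidates it ranks are often selected from its own past feedback. For piecewise stationary linear bandits, Wu, Wang, Li and Wang (WWW 2019) give a regret bound of order $d\,\Gamma_T\sqrt{S_{\max}}$ under a detectability assumption. Here $d$ is the dimension, $\Gamma_T$ the number of changes, and $S_{\max}$ the longest stationary period.

We drop that assumption, let the candidate pools depend on the history, and determine the optimal regret up to logarithmic factors. Let $L=\Gamma_T+1$ be unknown, and let $B\ge d\sqrt T$ be the regret tolerated when nothing changes. Under Gaussian noise of known variance, one polynomial-time algorithm has regret

$$\tilde O\Big(B+d\sqrt{LT}+\min\big\{d^2LT/B,\;T(d^2/B)^{1/3}\big\}\Big)$$

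for every $L$. We prove a matching lower bound in all four parameters. It holds even when the parameters are fixed in advance and change only at known, evenly spaced times. We also find the optimal dependence on uncertainty in the noise variance. When the environment revises its plans at no more than $L$ fixed times, the same algorithm has regret $\tilde O(B+d\sqrt{LT})$.

**KEYWORDS:** piecewise stationary bandits; adaptive action sets; minimax regret

## 1 INTRODUCTION

Linear contextual bandits are a standard model of interactive recommendation. Each item has a feature vector, and a user's interests are an unknown parameter. Since interests change, it is natural to let this parameter jump at unknown times.

Wu et al. [20] study this setting through DenBand, an ensemble of bandit experts monitored by auditors. Their Theorem 2 bounds its regret by $\tilde O(d\,\Gamma_T\sqrt{S_{\max}})$. It requires a fixed fraction of the affected arms to change by a large amount, and a window length tied to the shortest stationary period. For a fixed candidate pool and changes fixed in advance, Wei and Luo [18] later obtained the minimax rate $\tilde O(d\sqrt{LT})$ without such conditions.

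Candidate pools, however, are seldom fixed. Retrieval models and frequency caps make the current pool depend on earlier recommendations and clicks. In the stationary problem this dependence costs at most logarithmic factors [1]. For an unknown number of changes, the best guarantee we know of is $\tilde O(B+d^2LT/B)$, obtained by running the reduction of [6] with the forecaster of [10]. At $B=d\sqrt T$, that bound is vacuous after $\sqrt T/d$ changes.

We settle this problem up to logarithmic factors.

- **A better upper bound.** Our algorithm, AudBand, audits the variance of its prediction residuals at every level of exploration. This caps the term $d^2LT/B$ at $T(d^2/B)^{1/3}$. At $B=d\sqrt T$, the regret stays sublinear until there are about $T/d^2$ changes.
- **A matching lower bound.** A pool that offers only items whose uncertain features are orthogonal to the current posterior mean conceals changes from everything except the reward variance. This shows that our bound is optimal in $d$, $L$, $T$ and $B$.
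- **No loss in easier environments.** Without being told that the environment is oblivious, AudBand with $B=d\sqrt T$ attains $\tilde O(d\sqrt{LT})$ there. Since $\sqrt{LT}\le L\sqrt{S_{\max}}$, this implies the rate of [20], up to logarithms and at constant noise level, with no detectability condition.

## 2 RELATED WORK

Detection-based methods restart or replace a stationary learner [8, 19, 20]. Their guarantees need changes that are large or well separated. Randomized multi-scale exploration removes these conditions for multi-armed bandits [3], for contextual bandits with stochastic contexts [4], and for linear bandits with a fixed pool [18]. Our challenger schedule and restart tests are adapted from [18]. Zhang [21] obtains optimal switching regret for oblivious multi-armed bandits. From that work we take the random separation of learning rounds from challenge rounds, and the idea of doubling a tuning parameter when challengers do better.

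For changing pools and gradual drift, Cheung et al. [5] tune a sliding window with a second bandit, which adds a term of order $T^{3/4}$. Hu et al. [11] allow history-dependent pools and obtain the optimal dependence on the horizon and on a known path length.

Marinov and Zimmert [16] show that adapting to the number of switches is costly against an adaptive adversary; see also [17]. For $K$ arms and $S$ comparator switches, their trade-off is $\max\{C,S/C\}\sqrt{KT}$. This is the closest earlier result, and we borrow its device of ending an opportunity once the learner has explored it enough. Their hypothesis bounds regret against a fixed arm in *changing* environments, and their change times react to the learner. Our hypothesis concerns only stationary environments, our change times are fixed, and the resulting trade-off has a different shape. Adaptively chosen features also drive stationary lower bounds in [12, 14].

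Our expert uses inverse gap weighting [2, 7] in a linear form similar to [6]. Misspecification tests have been used to control such algorithms in [13].

## 3 METHODOLOGY

We specify the model, describe the algorithm, and then state its guarantees and the lower bound. All proofs are in the appendix.

### 3.1 Problem Setups

In round $t\le T$, the environment chooses a finite nonempty pool $\mathcal A_t$ and a parameter $\theta_t$, both in the unit ball of $\mathbb R^d$. It also chooses noise levels $\sigma_t(x)$. The learner sees $\mathcal A_t$, selects $x_t\in\mathcal A_t$, and observes

$$y_t=\langle x_t,\theta_t\rangle+\eta_t,\qquad \eta_t=\sigma_t(x_t)\zeta_t,$$

where $\zeta_t$ is a fresh standard Gaussian. The learner knows numbers $\sigma^2,\varepsilon\in[0,1]$ such that $\sigma_t(x)^2\in[\sigma^2,\sigma^2+\varepsilon]$. The noise model of [20] is the case $\varepsilon=0$.

The environment's choices may depend on all past arms and rewards, and on private randomness. A *period* is a maximal interval on which $\theta_t$ is constant, and $L$ is the number of periods. An environment is *stationary* if $L=1$ always; its pools may still react to the history. With $f_t^*=\max_{x\in\mathcal A_t}\langle x,\theta_t\rangle$, the regret is

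$$R(T)=\sum_{t=1}^T\big(f_t^*-\langle x_t,\theta_t\rangle\big).$$

An environment is *$H$-batched* if time has a fixed partition into $H$ intervals such that, at the start of each, the environment commits to all its choices in that interval. Oblivious environments have $H=1$. The learner knows neither $L$ nor anything about batches.

We assume $T\ge\max\{16,d^2\}$ and write

$$m=\lceil\log_2T\rceil+2,\quad M=m+1,\quad \lambda=C_0m^2,\quad \kappa=\lambda d,\quad G=15\lambda m^3,$$

where $C_0$ is a sufficiently large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $m$.

### 3.2 An Audited Ensemble of Bandits

AudBand has one expert, with label $\mathrm E$, and $m$ challengers, with labels $0,\dots,m-1$. In each round a uniformly random label $c_t$ decides which of them acts. One auditor divides time into *epochs* by restarting the challengers. A second divides time into *stages* by doubling the expert's exploration budget $b$.

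**Bandit Expert.** The expert keeps an estimate $\hat\theta_t$ in the unit ball. It computes this estimate by Follow-the-Leading-History [10] over Online Newton Step [9], using the squared loss on rounds with $c_t=\mathrm E$. For this purpose, rewards are clipped to $[-Y,Y]$ with $Y=1+6\sqrt m$.

For $j=0,\dots,m-1$, define

$$\hat g_t(x)=\max_{x'\in\mathcal A_t}\langle x'-x,\hat\theta_t\rangle,\qquad \Delta_j=2^jb/T,\qquad \mathcal A_{t,j}=\{x\in\mathcal A_t:\hat g_t(x)\le\Delta_j\}.$$

An approximate Kiefer–Wolfowitz design [15, Ch. 21], computable in polynomial time, gives a distribution $\pi_{t,j}$ on $\mathcal A_{t,j}$ with

$$\max_{x\in\mathcal A_{t,j}}\langle x,u\rangle^2\le 2d\,\mathbb E_{x\sim\pi_{t,j}}\langle x,u\rangle^2\quad\text{for all }u\in\mathbb R^d.\tag{1}$$

When the expert acts, it draws $j$ uniformly. With probability $2^{-j}$ it samples an arm from $\pi_{t,j}$, and we call the round a *level-$j$ probe*. Otherwise it plays an arm with $\hat g_t(x)=0$.

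**Challengers.** Starting from the first round of the epoch, challenger $i$ divides time into consecutive *blocks* of length $2^i$. When its $l$-th block $J$ begins, the block is made *active* independently with probability $p_J=l^{-1/2}$.

An active block runs a fresh LinUCB instance [1] with ridge parameter 1 and radius $\beta=1+\sqrt{2d\ln(1+T)+32\ln T}$. In every round, this instance recommends the arm with the largest upper confidence bound. Let $U_t^i$ be that bound, clipped to $[-1,1]$. The instance is updated only when $c_t=i$.

The first block of challenger $\mathrm{ref}=m-1$ is always active and covers the whole epoch. We call its instance the *reference* and write $U_t=U_t^{\rm ref}$. During an inactive block, a challenger copies the reference's recommendation and makes no update.

**Bandit Auditors.** For an interval $I$, a label $c$ and a level $j$, put

$$D_c(I)=M\sum_{t\in I:\,c_t=c}(U_t-y_t),\qquad Q_j(I)=\sum_{\text{level-}j\text{ probes }t\in I}\big[(y_t-\langle x_t,\hat\theta_t\rangle)^2-\sigma^2\big].$$

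The first statistic compares rewards with the reference index, and the second measures excess residual variance. We also set

$$\nu_j=\lambda\big(\sqrt{T2^{-j}}+\varepsilon T2^{-j}\big),\qquad k=b^2/(d^2T).$$

Thus $k$ is the number of periods for which the budget $b$ is well tuned.

> **Algorithm 1 (AudBand).** Input: $B\ge d\sqrt T$. Set $b=B$, and start an epoch and a stage. In each round $t$:
>
> 1. Observe $\mathcal A_t$ and draw the activation bits of blocks beginning at $t$.
> 2. Draw $c_t$, play the arm proposed by that member, and update that member.
> 3. Let $[s,t]$ be the current epoch. Start a new epoch at $t+1$ if either
>    - (R1) $D_i([s,t])>2m\kappa\sqrt{t-s+1}$ for some challenger $i$, or
>    - (R2) $D_c([u,t])<-\kappa\sqrt{t-u+1}$ for some label $c$ and some $u\in[s,t]$.
> 4. Let $I$ be the current stage. Double $b$ and start a new stage at $t+1$ if either
>    - (B1) $Q_j(I)>2\kappa k+\nu_j$ for some $j$, or
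>    - (B2) $D_{\rm E}(I)-D_{\rm ref}(I)>2Gb$.

The expert's forecaster is never reset. The running time is polynomial in $T$, $d$ and the pool size.

### 3.3 Regret Analysis

Let $\mathcal F_t$ contain everything determined before $c_t$ is drawn, including $\theta_t$. Let $\mu_t^c=\mathbb E[y_t\mid\mathcal F_t,c_t=c]$, and let $\ell_t^c=f_t^*-\mu_t^c\in[0,2]$ be the regret of member $c$. A level-$j$ probe has probability $q_j=2^{-j}/(mM)$. With $z_t=\langle x_t,\theta_t-\hat\theta_t\rangle$, define

$$Z_j(I)=\sum_{\text{level-}j\text{ probes }t\in I}z_t^2,\qquad \bar Z_j(I)=\sum_{t\in I}q_j\,\mathbb E_{x\sim\pi_{t,j}}\langle x,\theta_t-\hat\theta_t\rangle^2.$$

We first collect the concentration bounds that the analysis needs.

**Theorem 1 (Confidence Bounds).** *In every environment, the following hold together with probability at least $1-T^{-2}$.*

*(i) For all $c$ and $I$, $\big|D_c(I)-\sum_{t\in I}(U_t-\mu_t^c)\big|\le\kappa\sqrt{|I|}$. Also $R(T)\le M^{-1}\sum_c\sum_t\ell_t^c+\kappa\sqrt T$.*

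*(ii) Let $I$ be an initial part of the lifetime of an instance of challenger $i$. If $\theta_t$ is constant on $I$, then $U_t^i\ge f_t^*$ on $I$ and $\sum_{t\in I}(U_t^i-\mu_t^i)\le\kappa\sqrt{|I|}$.*

*(iii) In every epoch, at most $m\sqrt l$ of the first $l$ blocks of any challenger are active.*

*(iv) $\sum_{t:\,c_t=\mathrm E}z_t^2\le\kappa L$.*

*(v) For all $j$ and $I$, $\bar Z_j(I)\le2Z_j(I)+\lambda$ and $|Q_j(I)-Z_j(I)|\le Z_j(I)/2+\nu_j$.*

Call this event $\mathcal G$. The next two lemmas show that neither auditor raises a false alarm, and they bound what is lost between alarms.

**Lemma 1.** *On $\mathcal G$ there are at most $L$ epochs. Moreover, for every challenger $i$,*

$$\sum_{t\le T}(U_t-\mu_t^i)\le3m\kappa\sqrt{LT},\qquad \sum_{t\le T}(\mu_t^{\rm E}-U_t)\le3\kappa\sqrt{LT}.$$

**Lemma 2.** *On $\mathcal G$, a budget $b$ is doubled only if $b<d\sqrt{LT}$. Every stage $I$ with budget $b$ satisfies*

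$$\sum_{t\in I}\ell_t^{\rm E}\le O(m^5)\Big(b+\min\big\{d^2LT/b,\;T(d^2/b)^{1/3}+T\sqrt{d\varepsilon}\big\}\Big),\tag{2}$$

$$\sum_{t\in I}\ell_t^{\rm E}\le\sum_{t\in I}\ell_t^{\rm ref}+4Gb.\tag{3}$$

When the environment reacts only rarely, the challengers also keep the reference index from being too low.

**Lemma 3.** *In an $H$-batched environment, with probability at least $1-2T^{-2}$, the event $\mathcal G$ holds and*

$$\sum_{t\le T}(f_t^*-U_t)\le O\big(m\kappa\sqrt{(L+H)T}\big).$$

Our main results are stated in terms of

$$\Psi(L,B)=d\sqrt{LT}+\min\Big\{\frac{d^2LT}{B},\;T\Big(\frac{d^2}{B}\Big)^{1/3}+T\sqrt{d\varepsilon}\Big\}.$$

**Theorem 2 (Regret Bound of AudBand).** *Let $B\ge d\sqrt T$. With probability at least $1-1/T$:*

*(a) in every environment, $R(T)\le O(m^6)\big(B+\Psi(L,B)\big)$;*

*(b) in every $H$-batched environment, $R(T)\le O(m^5)\big(B+d\sqrt{(L+H)T}\big)$.*

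Since $\Psi(1,B)\le2B$, the stationary regret is $\tilde O(B)$. No learner with that stationary regret can improve on (a), at any value of $L$, by more than logarithmic factors.

**Theorem 3 (Lower Bound).** *Let $d\ge3$, $\sigma=1$, $\varepsilon\in[0,1]$ and $1\le L\le T$. Suppose a learner has $\mathbb ER(T)\le B$ in every stationary environment. Then in some environment with at most $L$ periods,*

$$\mathbb ER(T)\ge c\min\big\{T/\sqrt m,\;\Psi(L,B)\big\},$$

*where $c>0$ is an absolute constant. In this environment the noise is $N(0,1)$. The parameters are deterministic and are constant on each of $L$ segments whose lengths differ by at most one. The pool is a deterministic function of past arms and rewards.*

Three cases illustrate these results.

**Case 1: optimal stationary regret.** For $\varepsilon=0$ and $B=d\sqrt T$, the optimal regret has three regimes, up to logarithms.

| Number of periods | Optimal regret |
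|---|---|
| $L\le(T/d^2)^{1/3}$ | $dL\sqrt T$ |
| $(T/d^2)^{1/3}\le L\le(T/d^2)^{2/3}$ | $d^{1/3}T^{5/6}$ |
| $(T/d^2)^{2/3}\le L\le T/d^2$ | $d\sqrt{LT}$ |

For evenly spaced changes, a bound of order $dL\sqrt{S_{\max}}$ equals $d\sqrt{LT}$ up to a constant. Such a bound therefore needs prior knowledge of $L$, or some restriction on the changes or the pools.

**Case 2: a purely additive cost.** For $\varepsilon=0$ and $B=d^{1/2}T^{3/4}$, the regret is $\tilde O(d\sqrt{LT}+d^{1/2}T^{3/4})$ for every $L$. The additive term is optimal. Indeed, suppose a learner guarantees $\tilde O(d\sqrt{LT}+a)$ for all $L$, with $d\sqrt T\le a\le T$. Theorem 3 at $L=\lceil(a/d^2)^{2/3}\rceil$ gives

$$T(d^2/a)^{1/3}\le\tilde O\big(d\sqrt T(a/d^2)^{1/3}+a\big).$$

This forces $a\ge d^{1/2}T^{3/4}$ up to logarithms.

**Case 3: uncertain variances.** For $\varepsilon\ge1/d$, the optimal regret is $B+\min\{T,d^2LT/B\}$ up to logarithms. Some knowledge of the noise variance, which the model of [20] provides, is thus necessary for the improvement in Case 1.

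## 4 CONCLUSIONS & FUTURE WORK

We determined, up to logarithmic factors, the trade-off between stationary and non-stationary regret for linear bandits with history-dependent pools. One algorithm attains this trade-off and also attains the faster rate available in oblivious environments.

Our results are theoretical, and our logarithmic factors are larger than those in [20]. The lower bound uses three arms per round when $d=3$, but exponentially many as $d$ grows. The optimal dependence on the pool size remains open, as does the dependence on $H$ when $H\gg L$.

## 5 APPENDIX

### 5.1 Proof of Theorem 1

We apply each concentration inequality below with failure probability at most $T^{-8}$. There are fewer than $T^6$ applications, so a union bound completes the proof. The implied constants do not depend on $C_0$, which we choose last.

**Part (i).** Given $\mathcal F_t$, the variable $M\mathbf 1\{c_t=c\}(U_t-y_t)-(U_t-\mu_t^c)$ is centered and $O(M)$-sub-Gaussian. Its sum over $I$ is therefore $O(M\sqrt{m|I|})$ in absolute value. The regret in round $t$ lies in $[0,2]$ and has conditional mean $M^{-1}\sum_c\ell_t^c$. Azuma's inequality gives the second claim.

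**Part (ii).** Fix a challenger $i$ and a starting round. Stop the instance when the parameter first changes or the instance is discarded. Let $\tilde\theta_t$ and $V_t$ be its ridge estimate and regularized Gram matrix.

The noise is $\sqrt2$-sub-Gaussian, so [1, Theorem 2] gives $\|\tilde\theta_t-\theta_t\|_{V_t}\le\beta$ throughout. By [1, Lemma 11], the sum of $\|x_t\|^2_{V_t^{-1}}$ over its update rounds is at most $2d\ln(1+T)$. Hence $U_t^i\ge f_t^*$, and

$$\sum_{t\in I:\,c_t=i}(U_t^i-\mu_t^i)\le2\beta\sqrt{2d|I|\ln(1+T)}=O\big(dm\sqrt{|I|}\big).$$

Each $U_t^i-\mu_t^i$ is $\mathcal F_t$-measurable and lies in $[-2,2]$. By Azuma's inequality, the sum over all of $I$ is at most $M$ times the displayed sum plus $O(M\sqrt{m|I|})$.

**Part (iii).** The expected count is at most $2\sqrt l$. By Hoeffding's inequality, the count exceeds $m\sqrt l$ with probability at most $e^{-2(m-2)^2}\le T^{-8}$.

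**Part (iv).** If $a_t$ is determined before $\zeta_t$, then $\exp(\pm\frac14\sum a_t\eta_t-\frac1{16}\sum a_t^2)$ is a supermartingale for either sign. Thus, with the required probability,

$$\Big|2\sum a_t\eta_t\Big|\le\tfrac12\sum a_t^2+O(m).\tag{4}$$

We use the following deterministic guarantee [9, 10]. For at most $T$ losses on the unit ball that are $\alpha$-exp-concave with gradient norms at most $g$, the forecaster has regret $O((\alpha^{-1}+g)d\log T)$ on every interval, against every fixed point.

Here $\alpha^{-1}=2(Y+1)^2$ and $g=2(Y+1)$. By the Gaussian tail bound, no reward is clipped. Summing the guarantee over the periods gives

$$\sum_{t:\,c_t=\rm E}\big[(z_t+\eta_t)^2-\eta_t^2\big]\le O(dm^2L).$$

Now apply (4) with $a_t=z_t\mathbf 1\{c_t=\mathrm E\}$.

**Part (v).** Let $\chi_t$ indicate a level-$j$ probe, and let $X_t=\chi_tz_t^2\in[0,4]$. Since

$$\mathbb E[e^{-X_t/4}\mid\mathcal F_t]\le\exp\big(-\mathbb E[X_t\mid\mathcal F_t]/8\big),$$

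we obtain $\bar Z_j(I)\le2Z_j(I)+O(m)$.

Next, write $\sigma_t=\sigma_t(x_t)$ and expand

$$Q_j(I)-Z_j(I)=2\sum_I\chi_tz_t\eta_t+\sum_I\chi_t\sigma_t^2(\zeta_t^2-1)+\sum_I\chi_t(\sigma_t^2-\sigma^2).$$

The first sum is controlled by (4). Put $n_j=T2^{-j}\ge1/4$.

Each term of the second sum has conditional moment generating function at most $1+q_j(e^{8s^2}-1)\le e^{16q_js^2}$ for $|s|\le1/8$. Chernoff's method bounds the absolute value of that sum by $O(\sqrt{mn_j}+m)=O(m\sqrt{n_j})$.

There are at most $2n_j+O(m)$ level-$j$ probes in total, so the third sum lies between $0$ and $O(m\varepsilon n_j)$. Together these bounds give the claim. ∎

### 5.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Suppose $\theta$ is constant on an initial part $I$ of an epoch, and let $n=|I|$. By (ii), $U_t\ge f_t^*\ge\mu_t^c$ on $I$. By (i), test (R2) does not fire.

In an inactive block of challenger $i$, we have $\mu_t^i=\mu_t^{\rm ref}$. In an active block, $\mu_t^{\rm ref}\le f_t^*\le U_t^i$, so

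$$U_t-\mu_t^i\le(U_t-\mu_t^{\rm ref})+(U_t^i-\mu_t^i).$$

Parts (i)–(iii) now give

$$D_i(I)\le2\kappa\sqrt n+m\kappa\sqrt{\lceil n/2^i\rceil\min\{2^i,n\}}\le(2+\sqrt2m)\kappa\sqrt n\le2m\kappa\sqrt n.$$

So (R1) does not fire either. Every epoch ended by a test therefore contains a change, and there are at most $L$ epochs.

Now take any epoch, of length $n$. No test fired before its last round, and that round contributes at most 2 to either sum in the lemma. By (i), the two sums over this epoch are at most $(2m+1)\kappa\sqrt n+2$ and $2\kappa\sqrt n+2$. Summing over epochs with Cauchy–Schwarz proves the lemma. ∎

**Proof of Lemma 2.** *Step 1: regret in terms of probe errors.* Fix a round $t$ and a level $h\in\{0,\dots,m-1\}$. Put

$$e=\theta_t-\hat\theta_t,\qquad w_j=\max_{x\in\mathcal A_{t,j}}|\langle x,e\rangle|,\qquad W=\sum_{j\ge h}w_j^2/\Delta_j.$$

For $x\in\mathcal A_t$, take the least $j\ge h$ with $x\in\mathcal A_{t,j}$. It exists because $\Delta_{m-1}\ge2b\ge2$. Either $j=h$ or $\hat g_t(x)>\Delta_j/2$. In both cases,

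$$|\langle x,e\rangle|\le\frac{\Delta_j}2+\frac{w_j^2}{2\Delta_j}\le\hat g_t(x)+\frac{\Delta_h+W}2.$$

Let $x^*$ be an optimal arm, and let $x$ be the expert's random arm. Then $\mathbb E\hat g_t(x)\le\sum_j2^{-j}\Delta_j/m=b/T\le\Delta_h$. Therefore

$$\ell_t^{\rm E}=\mathbb E\hat g_t(x)-\hat g_t(x^*)+\langle x^*,e\rangle-\mathbb E\langle x,e\rangle\le3\Delta_h+W.$$

Apply (1), using $1/\Delta_j=q_jmMT/b$ and $M\le2m$. For every interval $I$ inside the stage,

$$\sum_{t\in I}\ell_t^{\rm E}\le3T\Delta_h+\frac{4dm^2T}b\sum_{j\ge h}\bar Z_j(I).\tag{5}$$

By (iv) and (v), $\bar Z_j(I)\le3\kappa L$. Taking $h=0$ gives

$$\sum_{t\in I}\ell_t^{\rm E}\le3b+12\lambda m^3d^2LT/b.\tag{6}$$

*Step 2: no false alarm.* Suppose $b\ge d\sqrt{LT}$, that is, $L\le k$. Then $Q_j(I)\le\frac32\kappa k+\nu_j$, so (B1) does not fire.

By (i),

$$\Big|D_{\rm E}(I)-D_{\rm ref}(I)-\sum_{t\in I}(\ell_t^{\rm E}-\ell_t^{\rm ref})\Big|\le2\kappa\sqrt T\le Gb.\tag{7}$$

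The right side of (6) is at most $Gb$, and $\ell_t^{\rm ref}\ge0$. So (B2) does not fire.

*Step 3: regret before an alarm.* Now let $L$ be arbitrary, and let $I$ be a stage with its last round removed. The removed round costs at most 2. Test (B2) did not fire on $I$, so (7) gives (3).

Test (B1) did not fire on $I$ either. By (v), $Z_j(I)\le4\kappa k+4\nu_j$, and hence $\bar Z_j(I)\le9\kappa k+8\nu_j$. Substitute this into (5), using $\nu_j\le\nu_h$ for $j\ge h$ and $T2^{-h}=b/\Delta_h$:

$$\sum_{t\in I}\ell_t^{\rm E}\le3T\Delta_h+36\lambda m^3\Big(b+\frac{dT}{\sqrt{b\Delta_h}}+\frac{d\varepsilon T}{\Delta_h}\Big).$$

Let $\Delta^\circ=(d^2/b)^{1/3}+\sqrt{d\varepsilon}$. Since $b\ge d^2$, we have $\Delta^\circ\le1+\sqrt d\le\Delta_{m-1}$. Choose the least $h$ with $\Delta_h\ge\Delta^\circ$. Then $T\Delta_h\le b+2T\Delta^\circ$, and each of the two fractions is at most $T\Delta^\circ$. The sum is thus $O(m^5)(b+T\Delta^\circ)$. Together with (6), this proves (2). ∎

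**Proof of Lemma 3.** A *piece* is a nonempty intersection of a period with a batch. There are at most $L+H$ pieces. Call a block $J$ *bad* if it lies in one piece and

$$\sum_{t\in J}(f_t^*-U_t)>3\kappa\sqrt{|J|}.$$

*Step 1: an active bad block ends the epoch.* Suppose such a block of challenger $i$ is completed within the epoch. On $\mathcal G$, part (ii) gives $\sum_J(U_t-\mu_t^i)<-2\kappa\sqrt{|J|}$. Part (i) then gives $D_i(J)<-\kappa\sqrt{|J|}$, so (R2) fires. Hence, in an epoch $[s,s']$, all bad blocks contained in $[s,s'-1]$ are inactive.

*Step 2: few bad blocks are missed.* Fix $s$, and condition on a history in which an epoch starts at $s$. Consider the continuation in which restarts are disabled. It agrees with the real run until the real epoch ends.

Reveal its randomness one batch at a time. First reveal the environment's commitment, and the variables $(c_t,\zeta_t)$ for the rounds $t\ge s$ of the batch. The reference learns only from its own rounds, so these determine $U_t$ throughout the batch. They therefore determine the bad blocks in the batch.

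The activation bits of those blocks are still independent, with means $p_J$. Reveal them in order of right endpoint, and then reveal the rest of the batch.

Since $(1-p)e^p\le1$, the process

$$\exp\Big(\sum_{\text{revealed bad }J}p_J\Big)\,\mathbf 1\{\text{all of them are inactive}\}$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^{3m}$ with probability at most $e^{-3m}\le T^{-3}$.

Take a union bound over $s$ and use Step 1. With probability at least $1-2T^{-2}$, the event $\mathcal G$ holds and every epoch $[s,s']$ has $\sum_{\text{bad }J\subseteq[s,s'-1]}p_J\le3m$. If the epoch has length $n$, each such block has $p_J\ge\sqrt{|J|/n}$. Consequently,

$$\sum_{\text{bad }J\subseteq[s,s'-1]}\sqrt{|J|}\le3m\sqrt n.\tag{8}$$

*Step 3: summation.* Let the pieces meet $[s,s'-1]$ in intervals of lengths $n_1,n_2,\dots$. Partition the $a$-th interval into blocks, using at most two of each length. The square roots of their lengths sum to at most $7\sqrt{n_a}$.

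Repeatedly replace each bad block by its two halves. This terminates because singletons are never bad. Each final block is not bad, and it is either an original block or half of a bad block. By (8),

$$\sum_{t=s}^{s'}(f_t^*-U_t)\le2+3\kappa\Big(7\sum_a\sqrt{n_a}+3\sqrt2\,m\sqrt n\Big).$$

There are at most $L$ epochs and at most $2L+H$ nonempty intersections of epochs with pieces. Cauchy–Schwarz completes the proof. ∎

### 5.3 Proof of Theorem 2

Work on $\mathcal G$. By Lemma 2, every budget is at most $\max\{B,2d\sqrt{LT}\}$. Hence there are at most $m$ stages, and their budgets sum to $O(B+d\sqrt{LT})$.

**Part (a).** The minimum in (2) is nonincreasing in $b$, and $b\ge B$. Summing over stages gives $\sum_t\ell_t^{\rm E}\le O(m^6)(B+\Psi(L,B))$. For each challenger,

$$\ell_t^i=\ell_t^{\rm E}+(\mu_t^{\rm E}-U_t)+(U_t-\mu_t^i),$$

so Lemma 1 gives the same bound for $\sum_t\ell_t^i$. Theorem 1(i) transfers it to $R(T)$.

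**Part (b).** Work on the event of Lemma 3, and write $\ell_t^i=(f_t^*-U_t)+(U_t-\mu_t^i)$. Lemmas 1 and 3 give

$$\sum_t\ell_t^i\le O\big(m^3d\sqrt{(L+H)T}\big)$$

for every challenger, including the reference. Summing (3) over stages shows that the expert loses at most $O(m^5)(B+d\sqrt{LT})$ more. Apply Theorem 1(i) again. ∎

### 5.4 Proof of Theorem 3

Let $K=d-1$ and $r=\lfloor K/2\rfloor$, so that $r\ge d/4$ and $2r\le K\le3r$. Let $0<\Delta\le c_0/\sqrt m$, where $c_0$ is a small absolute constant. We choose $\Delta$ below. Put

$$v=8\Delta^2/r,\qquad \tau^2=2v,\qquad n=r/\tau^2=r^2/(16\Delta^2).$$

**The parameters.** Divide time into $L$ segments whose lengths differ by at most one. Each length lies between $T/(2L)$ and $2T/L$. For each segment, independently draw $w\sim N(0,\tau^2I_K)$ and use the parameter $\theta=\sqrt2(-\Delta,w)$. The noise is $N(0,1)$. Let $\mathbb P$ be the resulting law. We enforce the norm constraint on $\theta$ at the end.

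Every pool contains the zero arm. All other arms, called *risky*, have the form $(1,u)/\sqrt2$ with $\|u\|\le1$. Such an arm has mean reward $-\Delta+\langle u,w\rangle$.

**The pools.** Call a round *open* if fewer than $n$ risky pulls have occurred earlier in its segment. In a round that is not open, the pool is $\{0\}$. In an open round, use the earlier risky pulls $(u_s,y_s)$ of the segment to compute

$$\Lambda=\sum_su_su_s^\top,\qquad \Sigma=(\tau^{-2}I+\Lambda)^{-1},\qquad \bar w=\Sigma\sum_su_s(y_s+\Delta).$$

Since $\operatorname{tr}\Lambda<r/\tau^2$, at most $r-1$ eigenvalues of $\Lambda$ are $\tau^{-2}$ or larger. Hence $u^\top\Sigma u\ge v\|u\|^2$ on a subspace of dimension at least $K-r+1\ge r+1$.

The intersection of this subspace with $\bar w^\perp$ has dimension at least $r$. By a fixed measurable rule, choose $a_1,\dots,a_r$ in the intersection with $a_i^\top\Sigma a_j=v\mathbf 1\{i=j\}$. Offer the risky arms given by

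$$u=r^{-1/2}\sum_{i=1}^r\xi_ia_i,\qquad \xi\in\{-1,1\}^r.$$

Each satisfies $\langle u,\bar w\rangle=0$ and $u^\top\Sigma u=v$, and therefore $\|u\|\le1$.

**Regret in an open round.** The pools and the learner's choices depend on $w$ only through the observed history. Under $\mathbb P$, the posterior of the current $w$ is therefore $N(\bar w,\Sigma)$. This has two consequences.

First, given the history and the chosen arm, the reward of any risky pull has law

$$N(-\Delta,\,1+v).\tag{9}$$

In particular, the learner's conditional mean reward is never positive.

Second, the variables $\langle a_i,w\rangle$ are conditionally independent $N(0,v)$. The best risky arm thus has conditional mean

$$-\Delta+r^{-1/2}\sum_i\mathbb E|\langle a_i,w\rangle|=-\Delta+\sqrt{2rv/\pi}\ge\Delta.$$

Writing $N_{\rm open}$ for the number of open rounds, we conclude that

$$\mathbb ER(T)\ge\Delta\,\mathbb EN_{\rm open}.\tag{10}$$

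We next give two choices of $\Delta$ for which $\mathbb EN_{\rm open}\ge T/4$.

**First choice.** Let $\Delta=c_0\min\{m^{-1/2},d\sqrt{L/T}\}$. For small $c_0$ we have $n\ge2T/L$, so every round is open.

**Second choice.** Let

$$\Delta=c_0\min\Big\{m^{-1/2},\;d^2L/B,\;\max\big\{(d^2/B)^{1/3},\sqrt{d\varepsilon}\big\}\Big\}.$$

Define a stationary environment $\mathbb P_0$ with parameter $\sqrt2(-\Delta,0)$ and the *same pool rule*. Its noise variance is 1 on the zero arm and $1+\min\{v,\varepsilon\}$ on risky arms. Each risky pull costs $\Delta$, so their total number $N$ satisfies $\mathbb E_0N\le B/\Delta$.

For $1\le s\le s'$, we have $\mathrm{KL}(N(0,s)\,\|\,N(0,s'))\le(s'-s)^2/4$. By (9) and the chain rule, the laws of the observed history satisfy

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le\frac B{4\Delta}(v-\varepsilon)_+^2.$$

If $\Delta\le c_0\sqrt{d\varepsilon}$, then $v\le\varepsilon$ and the divergence is zero. Otherwise $\Delta\le c_0(d^2/B)^{1/3}$, and the divergence is at most $16B\Delta^3/r^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

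Let $F\in[0,1]$ be the fraction of segments containing at least $n$ risky pulls. Then

$$\mathbb E_0F\le\frac B{\Delta nL}=\frac{16B\Delta}{r^2L}\le\frac14,$$

so $\mathbb EF\le1/2$. Every other segment is open throughout, which gives $\mathbb EN_{\rm open}\ge T/4$.

**Fixing an admissible parameter sequence.** Use the larger of the two choices of $\Delta$. By (10) and the definition of $\Psi$,

$$\mathbb ER(T)\ge\Delta T/4,\qquad \Delta T\ge(c_0/3)\min\{T/\sqrt m,\Psi(L,B)\}.$$

Let $\mathcal B$ be the event that $\|w\|>1/2$ in some segment. Outside $\mathcal B$, all parameters lie in the unit ball. Since $\mathbb E\exp(\|w\|^2/(4\tau^2))=2^{K/2}$, for small $c_0$ we have

$$\mathbb P(\mathcal B)\le L\,2^{K/2}\exp\big(-r/(256\Delta^2)\big)\le2^{-14}.$$

The regret in a round is at most $2(\Delta+\|w\|)$, and $\mathbb E\|w\|^2\le48\Delta^2$. Minkowski's inequality gives $(\mathbb ER(T)^2)^{1/2}\le16\Delta T$. By Cauchy–Schwarz, $\mathbb E[R(T)\mathbf 1_{\mathcal B}]\le\Delta T/8$.

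It follows that $\mathbb E[R(T)\mathbf 1_{\mathcal B^c}]\ge\Delta T/8$. Some realization of the parameter sequence outside $\mathcal B$ therefore has expected regret at least $\Delta T/8$. That sequence, together with the pool rule above, is the required environment. ∎
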